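\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\dkt}{d_{\mathsf{kt}}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\zm}{\zeta_{\min}}
\newcommand{\sm}{s_{\max}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Learning Mixtures of Many Ranking Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
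We study the problem of learning a mixture of $k$ Mallows models over $n$ elements. Without separation assumptions, the known algorithms run in polynomial time only when $k$ is a constant. We give an algorithm that is polynomial in both $n$ and $k$ whenever the scaling parameters are bounded away from $1$. The central rankings are arbitrary, the scaling parameters are unknown and may differ, and the number of samples is logarithmic in $n$. The algorithm learns the mixture in total variation distance for all $n$ and $k$. It recovers the central rankings exactly once $n$ exceeds $k$ by a squared logarithmic factor, and for every $n$ if the components share a known scaling parameter.
\end{abstract}

\section{Introduction}

The Mallows model~\cite{Mallows} describes a population whose members hold noisy versions of one \emph{central ranking} $\pi$ of $n$ elements. A ranking $\sigma$ appears with probability proportional to $\phi^{\dkt(\sigma,\pi)}$, where $\dkt$ is the Kendall-Tau distance and $\phi\in(0,1)$ is the \emph{scaling parameter}. A population with $k$ schools of thought is modeled by a mixture, with centers $\pi_i$, scaling parameters $\phi_i$ and weights $w_i\ge w_{\min}$. The learning problem is to find these from unlabeled samples.

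Awasthi, Blum, Sheffet and Vijayaraghavan~\cite{ABSV} solved this problem in polynomial time for $k=2$. They asked whether time $\mathrm{poly}(k,n)$ is possible, if need be for smoothed or non-degenerate instances. Chierichetti et al.~\cite{CDKL} handled well separated centers. Liu and Moitra~\cite{LM} handled every constant $k$, assuming $n\ge10k^2$, with time and sample complexity growing as $n^{\mathrm{poly}(k)}$. For separated $\phi_i$ they obtained a fixed polynomial in $n$ times a factor exponential in $k^2$. Mao and Wu~\cite{MW} reduced the number of samples to $\mathrm{poly}(\frac1{1-\phi},\frac1{w_{\min}})\log n$ when all components share a known $\phi$; the degree of this polynomial depends on $k$. De, O'Donnell and Servedio~\cite{DOS} reached time $n^{O(\log k)}$ for several other noise models on permutations, and left the Kendall-Tau case open.

We answer the question of~\cite{ABSV} for worst-case centers and any fixed bound on the noise.

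\head{Informal Theorem.} \emph{Fix $q<1$. A mixture of any number $k$ of Mallows models with unknown scaling parameters $\phi_i\le q$ can be learned to total variation distance $\eps\le w_{\min}/3$ from $\mathrm{poly}(1/\eps)\log n$ samples, in time $\mathrm{poly}(1/\eps)\,n^2\log n$. The degrees depend on $q$ but not on $k$. If $n=\Omega(k\log^2(1/\eps))$, the centers are recovered exactly. If they are also distinct, all $w_i$ and $\phi_i$ are recovered to within $\eps$.}

\medskip
For example, $k$ equally weighted components are recovered in time $\mathrm{poly}(k)\,n^2\log n$. As far as we know, no bound polynomial in $k$ was available even for the sample complexity, and even with a common known $\phi$. The theorem also extends the optimal $\log n$ dependence of~\cite{MW} to unknown, unequal scaling parameters. In one regime the earlier results remain better: for constant $k$ they are polynomial in $1/(1-q)$, and ours is not.

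\head{Intuition and a First Attempt.}
Suppose we write down one center, the \emph{target}, from the top, always choosing the most popular next element. If the popular choice is wrong, then knowing the right one lets us reweight the samples so that the target's share grows by a constant factor. As in the halving algorithm~\cite{LW}, there are then $O(\log(1/w_{\min}))$ mistakes. But we do not know where they occur, and trying all possibilities takes time $n^{O(\log(1/w_{\min}))}$.

To do better, we make the gain at each step pay for the guess made at that step. Suppose a $d$ fraction of the population dissents from the popular choice. We side with the dissenters with probability $d^3$. If that is right, a \emph{signed} reweighting cancels the majority, and the target's share grows by $d^{-\Omega(1)}$. If we rightly side with the majority, a gentle reweighting gains a factor $1+\Omega(d^2)$. The share cannot exceed $1$, so all guesses are right with probability $\mathrm{poly}(w_{\min})$. The cancellation compares two words that differ by an adjacent swap, a device also found in the test functions of~\cite{LM}.

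\head{Handling Unequal Scaling Parameters.}
The cancellation is tuned to the target's scaling parameter. A component with less noise would receive negative weight and ruin the accounting. We remove such components by discarding samples whose \emph{top} is too predictable, and we decode from the \emph{bottom}. A list of candidate prefixes thus yields a list of longer suffixes, and vice versa. After a few rounds we hold a short list containing every center, and maximum likelihood over this list is a convex problem.

\head{Overview of Techniques.}
It remains to show that a mixture that fits the data has the right weights. On the Boolean cube with known noise this is \emph{noisy population recovery}, which De, Saks and Tang~\cite{DST} solved in polynomial time, building on~\cite{LZ,MS}. We follow their outline: damp the distant centers with an event introduced by Lovett and Zhang~\cite{LZ}, and use inclusion--exclusion on the nearby ones. We finish by complex analysis, as in~\cite{DOS2,PSW}. This outline relies on undoing the noise one coordinate at a time, and Mallows noise is not a product. Our substitute is an operator that keeps exactly those components in whose center $b$ immediately follows $a$. Starting from known formulas for the inverse of the Mallows kernel~\cite{Zagier,BS,MeSv}, we show that its norm is bounded independently of $n$. The operator depends on the unknown $\phi_i$. We expand it in a power series and estimate the powers from another part of the same sample.

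\head{Lower Bound for High Noise.}
The exponent in our theorem has to grow as $q\to1$. This follows from the parity construction behind the lower bounds of~\cite{LM,MW}. Fix $t$ disjoint adjacent pairs of a ranking. Consider the uniform mixture of the $k=2^{t-1}$ centers that swap an even number of these pairs, and the one for an odd number, all with $\phi=q$. Let $\nu=\frac{1-q}{1+q}$. By Lemma~\ref{lem:pairs}, only the orientations $\chi\in\{0,1\}^t$ of the pairs are informative, and their laws are $2^{-t}(1\pm\nu^t(-1)^{|\chi|})$. The squared Hellinger distance is $O(\nu^{2t})$, so finding the centers takes $\Omega((2k)^{2\log_2(1/\nu)})$ samples for every $n\ge2t$.

\head{Organization.}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:alg} states the algorithm, the main theorem and three lemmas. Sections~\ref{sec:guess}--\ref{sec:stable} prove the lemmas, and Section~\ref{sec:wrap} combines them.

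\section{Notation and Properties of the Mallows Model}\label{sec:prelim}

A \emph{word} is a sequence of distinct elements of a universe of size $n\ge2$. We view it as a ranking of its entries. Let $Z_N(\phi)=1+\phi+\dots+\phi^{N-1}$ and $Z_{[N]}=Z_1\cdots Z_N$. For a word $\tau$ of length $N$, the model $\M(\phi,\tau)$ gives each reordering $\sigma$ of $\tau$ probability $\phi^{\dkt(\sigma,\tau)}/Z_{[N]}(\phi)$. Here $\dkt$ counts the pairs that the two words order differently. Reversing a sample gives a sample from the model with the reversed center.

Throughout, $q\in(0,1)$ is fixed and the unknown mixture is $\M=\sum_{i=1}^kw_i\M(\phi_i,\pi_i)$, with $\phi_i\in(0,q]$. We are given $q$ and $\eps\le w_{\min}/3$, and we write $\ell=\ln(1/\eps)$. Note that $\ell>1$ and $k\le1/\eps$. All constants $C,c>0$, including those hidden in $O(\cdot)$, depend only on $q$. Unnumbered constants may change from line to line. Running times count real arithmetic operations at unit cost.

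The \emph{code} of $\sigma$ relative to $\tau$ is $(c_1,\dots,c_N)$, where $c_j$ counts the elements among $\sigma_{j+1},\dots,\sigma_N$ that precede $\sigma_j$ in $\tau$. Given $\tau$, the sequences $c_1,\dots,c_j$ and $\sigma_1,\dots,\sigma_j$ determine each other. The next two lemmas are standard.

\begin{lemma}[Codes]\label{lem:code}
Under $\M(\phi,\tau)$ the $c_j$ are independent, with $\Pr[c_j=i]=\phi^i/Z_{N-j+1}(\phi)$ for $0\le i\le N-j$. In particular $\Pr[c_j\ge i]\le\phi^i$. Given $\sigma_1,\dots,\sigma_j$, the rest of $\sigma$ has law $\M(\phi,\tau\setminus\{\sigma_1,\dots,\sigma_j\})$.
\end{lemma}
\begin{proof}
The code is a bijection onto $\prod_j\{0,\dots,N-j\}$, and $\dkt(\sigma,\tau)=\sum_jc_j$.
\end{proof}

\begin{lemma}[Disjoint pairs]\label{lem:pairs}
Fix disjoint pairs of elements and let $\sigma\sim\M(\phi,\tau)$. Let $\chi_i$ indicate that $\sigma$ and $\tau$ disagree on the $i$th pair, and let $x=\phi/(1+\phi)$.
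\begin{enumerate}\itemsep0pt
\item Given all the other indicators, $\chi_i=1$ with probability at most $x$.
\item If every pair is adjacent in $\tau$, the $\chi_i$ are i.i.d.\ with mean $x$. They are independent of the orbit of $\sigma$ under exchanges within the pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\chi_i=1$, exchanging the $i$th pair in $\sigma$ changes no other indicator. It lowers $\dkt(\sigma,\tau)$ by at least $1$, and by exactly $1$ if the pair is adjacent in $\tau$.
\end{proof}

\begin{definition}[Moments]
Let $x_i=\phi_i/(1+\phi_i)$. The $t$th \emph{moment} of a mixture at a ranking $\pi$ is $\mu_t(\pi)=\sum_{i:\pi_i=\pi}w_ix_i^t$.
\end{definition}

\begin{definition}[Breakpoints and windows]
Fix a ranking $\pi$ and integers $L,r$. A \emph{breakpoint} of $\tau$ is a pair $(a,b)$ such that $b$ immediately follows $a$ in $\pi$ but not in $\tau$. The set $\br(\tau)$ of breakpoints is empty only for $\tau=\pi$. We call $\tau$ \emph{near} if $|\br(\tau)|\le r$, and \emph{far} otherwise. A \emph{window} is a set $J$ of $4L$ consecutive elements of $\pi$. We say that $\tau$ \emph{spoils} $J$ if $\tau$ is near and one of its breakpoints contains an element of $J$.
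\end{definition}

\section{Algorithm Overview}\label{sec:alg}

The parameters $L,r=\Theta(\ell)$ and $\delta=\eps^{O(1)}$ are set in Section~\ref{sec:wrap}. Every call to a subroutine uses fresh samples.

\begin{algorithm}[\textsc{Learn-Mixture}]\label{alg:main}\leavevmode
\begin{enumerate}\itemsep0pt
\item Let $\cL$ be the list returned by \textsc{List-Centers}.
\item Output the mixture \textsc{Fit}$(\cL,\delta)$.
\item For each $\pi\in\cL$, choose $n_0=\min\{\lfloor n/(4L)\rfloor,\lceil5r/\eps\rceil\}$ disjoint windows of $\pi$. (Stop if $n_0=0$.)
\begin{enumerate}\itemsep0pt
\item For each window $J$, run \textsc{Fit} with accuracy $\delta$ on the members of $\cL$ that do not spoil $J$.
\item For $0\le t\le L$, let $\hat\mu_t(\pi)$ be the median of the $t$th moments at $\pi$ of these $n_0$ mixtures.
\end{enumerate}
\item Output every $\pi$ with $\hat\mu_0(\pi)\ge2\eps$, with $\hat w=\hat\mu_0(\pi)$ and $\hat\phi=\hat\mu_1(\pi)/(\hat\mu_0(\pi)-\hat\mu_1(\pi))$.
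\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $q\in(0,1)$ there is a constant $C$ with the following property. Let $\M$ be a mixture of $k$ Mallows models on $n$ elements with all $\phi_i\le q$, and let $0<\eps\le w_{\min}/3$. Algorithm~\ref{alg:main} uses $\eps^{-C}\log n$ samples and time $\eps^{-C}n^2\log n$, and with probability at least $1-\eps$ the following hold.
\begin{enumerate}\itemsep0pt
\item[(a)] Step 2 outputs a mixture of at most $\eps^{-C}$ Mallows models within total variation distance $\eps$ of $\M$.
\item[(b)] If $n\ge Ck\ln^2(1/\eps)$, Step 4 outputs exactly the set $\{\pi_1,\dots,\pi_k\}$. It gives the total weight of each center to within $\eps$. It also gives $\phi_i$ to within $\eps$ for every component whose center is not shared with another.
\end{enumerate}
If all $\phi_i$ equal a known $\phi$, a variant with the same complexity and success probability recovers the centers exactly, and their weights to within $\eps$, for every $n$.
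\end{theorem}

The algorithm does not need to know $k$. Components that share a center are treated in Remark~\ref{rem:shared}. The theorem rests on three lemmas.

\head{The \textsc{List-Centers} Procedure.}
This is the main algorithmic step. The length of its output is bounded independently of $n$.

\begin{lemma}[List recovery]\label{lem:list}
\textsc{List-Centers} uses $\eps^{-O(1)}\log n$ samples and time $\eps^{-O(1)}n^2\log n$. It returns $\eps^{-O(1)}$ rankings, which include $\pi_1,\dots,\pi_k$ with probability at least $1-\eps/2$.
\end{lemma}

\head{The \textsc{Fit} Procedure.}
This procedure attaches a few candidate scaling parameters to each listed ranking, and maximizes the likelihood over the weights.

\begin{lemma}[Fitting]\label{lem:fit}
Let $|\cL|\le K$ and $\delta\le\eps$. \textsc{Fit}$(\cL,\delta)$ uses $(K/\delta)^{O(1)}$ samples and time $(K/\delta)^{O(1)}n^2$. It returns a mixture of $(K/\delta)^{O(1)}$ models with centers in $\cL$ and scaling parameters in $(0,q]$. If $\cL$ contains every $\pi_i$, this mixture is within total variation distance $\delta$ of $\M$ with probability at least $1-\delta$. If all $\phi_i$ equal a known $\phi$, the output can be made to use only $\phi$.
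\end{lemma}

\head{From Distributions to Parameters.}
Steps 3 and 4 are justified by the following robust form of identifiability. The list may be long enough to spoil every window, but the $k$ true centers spoil only a minority of them. This is why we take medians.

\begin{lemma}[Stability]\label{lem:stable}
There are an integer $C_4$ and a constant $c_4>0$ such that the following holds for every $L\ge1$, with $r=C_4L$. Let $\pi\in\cL$ and $|\cL|\le K$, and suppose some window of $\pi$ is spoiled by no member of $\cL$. Let two mixtures with centers in $\cL$ and scaling parameters in $(0,q]$ be within total variation distance $e^{-C_4L}$. Then their moments satisfy
\[|\mu_t(\pi)-\mu'_t(\pi)|\le CK^2e^{-c_4L}\qquad(0\le t\le L).\]
If all scaling parameters in both mixtures are equal, this holds for $t=0$ without any window.
\end{lemma}

\section{Retrieving a Prefix}\label{sec:guess}

We will decode samples that have been partly revealed, so we need a slightly more general input. A \emph{source} of length $N$ is a finite sum $\Q=\sum_iv_i\M(\psi_i,\tau_i)$ with $v_i>0$ and $\sum_iv_i\le1$. The $\tau_i$ are words of length $N$, possibly on different sets of elements. A sample from $\Q$ equals $\bot$ with probability $1-\sum_iv_i$. All functions of a sample vanish at $\bot$, and $\Q(F)$ denotes the expectation of $F$.

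Define
\[\kappa=\prod_{i\ge1}(1-q^i),\qquad B=\frac1{(1-q)\sqrt q},\qquad\alpha=\frac{\ln(1/q)}{8\ln B}\le\frac14,\qquad s(d)=\Big\lceil\frac{\ln(1/d)}{2\ln B}\Big\rceil.\]
Let $d_0>0$ be a constant with $d_0^\alpha\le\frac12$ and $1-d_0/4\ge\sqrt q$, small enough for the last step in the proof of Lemma~\ref{lem:update}. Put $\zm=d_0\eps^{1/\alpha}$ and $\sm=s(\zm)=O(\ell)$.

\begin{lemma}[Guessing a prefix]\label{lem:guess}
There is a constant $C_1$ such that the following holds. Let $\lambda\in[0,q]$, $\zeta\in[\zm,d_0]$ and $h\le N-\sm$, where either $\zeta=\zm$ or $h\zeta^3\le\ell$. Let $\Q$ be a source with all $\psi_i\in[\lambda,q]$. Suppose that a set of components of total weight at least $\eps$, the \emph{target}, have a common scaling parameter $\phi^*\le\lambda+(1-q)^2\zeta/4$, and that their centers begin with a common word $\rho^*$ of length $h+\sm$.

Given samples from any distribution within total variation distance $\eps^{C_1}$ of $\Q$, the procedure \textsc{Guess-Prefix}$(\lambda,\zeta,h)$ returns $\rho^*_1,\dots,\rho^*_h$ with probability at least $\eps^{C_1}$. On every input it uses $\eps^{-O(1)}\log n$ samples and time $\eps^{-O(1)}n^2\log n$.
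\end{lemma}

\subsection{Soft and Hard Updates}

The procedure maintains a word $\rho$ of length $j$ and a real-valued \emph{filter} $F(\sigma_1,\dots,\sigma_j)$. Initially $j=0$ and $F=1$. Let $W=\Q(F)$ and $V=\Q(F^2)$, and let $p_j=1/Z_{N-j}(\lambda)\ge1-q$. We use three kinds of indicators.
\begin{itemize}\itemsep0pt
\item $\Cut$ indicates that $\{\sigma_1,\dots,\sigma_j\}$ is the set of entries of $\rho$.
\item For a word $u$ of length $s$, $I_u$ indicates that $(\sigma_{j+1},\dots,\sigma_{j+s})=u$.
\item For $a\notin\rho$, $Y_a$ indicates that $\sigma_{j+1}$ is the first entry of $(\rho,a)$ missing from $\sigma_1,\dots,\sigma_j$.
\end{itemize}
The \emph{dissent} from $a$ and the \emph{popularity} of $u$ are
\[D(a)=1-\frac{\Q(FY_a)}{p_jW},\qquad P(u)=\frac{\Q(F\cdot\Cut\cdot I_u)}W.\]
There are two ways to extend $\rho$.
\begin{itemize}
\item $\textsc{Soft}(a,t)$, for $t\in[0,1]$, multiplies $F$ by $1+t(\zeta/4-1+Y_a/p_j)$ and appends $a$ to $\rho$.
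\item $\textsc{Hard}(u,b)$, for $u$ of length $s\le\sm$ and $b\notin\rho$, multiplies $F$ by $\Cut\cdot(I_u-\lambda I_{u'})/\gamma_s$ and appends $u$ to $\rho$. Here $u'$ is $u$ with $b$ and its predecessor exchanged, and the term $\lambda I_{u'}$ is omitted unless $b\in\{u_2,\dots,u_s\}$. The normalizer is
\[\gamma_s=\kappa(1-q^2)\,q^{s/2}\,p_j\cdots p_{j+s-1}\ \ge\ \kappa(1-q^2)B^{-s}.\]
\end{itemize}
Updates are made only while $j<h$. An update is \emph{correct} if the new $\rho$ is a prefix of $\rho^*$. We write $W',V'$ for the values after an update.

\begin{lemma}[Effect of an update]\label{lem:update}
Assume the hypotheses of Lemma~\ref{lem:guess}. After any sequence of correct updates we have $W\ge\eps$, $D(a)\in[0,1]$, $P(u)\ge0$ and $\sum_{|u|=s}P(u)\le1$. A further update satisfies:
\begin{enumerate}\itemsep0pt
\item For $\textsc{Soft}(a,t)$, $W'=W(1+t\zeta/4-tD(a))$. If $t\ge\zeta$, then $V'\le(1+Ct^2)V$.
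\item For $\textsc{Hard}(u,b)$, $W'\le WP(u)/\gamma_s$ and $V'\le V/\gamma_s^2$.
\item If moreover $u_1\ne b$, $D(b)\le2d$ and $s=s(d)$ for some $d\le d_0$, then $W'\le d^\alpha W$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Positivity.} A \emph{state} is a pair $(i,A)$ of a component and a set of $j$ elements. Its weight is $v_i\E_i[F\cdot\one\{\{\sigma_1,\dots,\sigma_j\}=A\}]$, where $\E_i$ refers to component $i$. The weights sum to $W$. By Lemma~\ref{lem:code}, the law of $\sigma_{j+1},\sigma_{j+2},\dots$ given the past depends only on the state. Each update factor depends on the past only through $A$.

We claim that all weights stay nonnegative. A soft factor is nonnegative. In a hard update, $u$ and $u'$ lead to the same new state, so a surviving weight is multiplied by $(\Pr[u]-\lambda\Pr[u'])/\gamma_s$, with probabilities conditional on the old state. The words differ by an adjacent exchange, so $\Pr[u]\ge\psi_i\Pr[u']\ge\lambda\Pr[u']$. This proves the claim. The assertions about $P$ and part 2 follow, using $|I_u-\lambda I_{u'}|\le1$.

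The \emph{leader} of a state $(i,A)$ is the first element of $\tau_i\setminus A$. The \emph{deficit} of an element $b$ in this state is $\Delta(b)=1-\Pr[\sigma_{j+1}=b]/p_j$. For the leader it equals $1-Z_{N-j}(\lambda)/Z_{N-j}(\psi_i)$. Since $N-j\ge2$, on $[0,q]$ we have $1\le Z_{N-j}\le(1-q)^{-1}$ and $1\le Z'_{N-j}\le(1-q)^{-2}$. Hence
\begin{equation}\label{eq:def}
(1-q)(\psi_i-\lambda)\le\Delta(b)\le\frac{\psi_i-\lambda}{(1-q)^2}\ \text{ for the leader},\qquad\Delta(b)\ge1-q\ \text{ otherwise}.
\end{equation}
So all deficits lie in $[0,1]$. The same holds for $D(a)$, which is a weighted average of deficits.

\emph{Part 1.} The formula for $W'$ is the definition of $D(a)$. The variable $\zeta/4-1+Y_a/p_j$ has absolute value at most $1/(1-q)$, and its mean in every state is at most $\zeta/4$. So for $t\ge\zeta$ the factor has conditional second moment at most $1+t^2/2+t^2/(1-q)^2$.

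\emph{The target never loses weight.} Fix a target component $i$. We show that correct updates do not decrease $\E_iF$, which gives $W\ge\eps$. In a correct soft update $Y_a=\one\{c_{j+1}=0\}$. The factor is therefore a nonnegative, nonincreasing function $f_{j+1}(c_{j+1})$, independent of the past. By~\eqref{eq:def} the target's leader has deficit at most $\zeta/4$, so $\E_if_{j+1}\ge1$.

Now consider a correct hard update. Let $j_0$ be the length of $\rho$ just after the previous hard update, or $0$ if there was none. Then $F=F_0\prod_{j_0<m\le j}f_m(c_m)$. Here $F_0$ depends on $\sigma_1,\dots,\sigma_{j_0}$, and vanishes unless these are $\rho_1,\dots,\rho_{j_0}$ in some order. On that event, $\Cut=1$ exactly when $c_m\le j-m$ for all $j_0<m\le j$. Two nonincreasing functions of one variable are nonnegatively correlated, so
\[\E_i[F\cdot\Cut]\ \ge\ \E_iF\cdot\prod_{j_0<m\le j}(1-q^{j-m+1})\ \ge\ \kappa\,\E_iF.\]
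Given $\Cut=1$ we have $\Pr[u]\ge(1-\zeta/4)^sp_j\cdots p_{j+s-1}\ge q^{s/2}p_j\cdots p_{j+s-1}$, and $\lambda\Pr[u']=\lambda\phi^*\Pr[u]\le q^2\Pr[u]$. By the choice of $\gamma_s$, $\E_iF$ does not decrease.

\emph{Part 3.} Take a state with $\Cut=1$ and consider the conditional mean of $I_u-\lambda I_{u'}$.
\begin{itemize}\itemsep0pt
\item If $b$ is not the leader, the mean is at most $1\le\Delta(b)/(1-q)$.
\item If $b$ is the leader and occurs in $u$, then $\Pr[u]=\psi_i\Pr[u']$. The mean is at most $\psi_i-\lambda\le\Delta(b)/(1-q)$.
\item If $b$ is the leader and does not occur in $u$, then $u$ skips the leader $s$ times. The mean is at most $q^sp_j\cdots p_{j+s-1}$.
\end{itemize}
In these states $Y_b=\one\{\sigma_{j+1}=b\}$, and the other states contribute nonnegatively to $D(b)$. Summing over states,
\[\frac{W'}W\le\frac{q^sp_j\cdots p_{j+s-1}+D(b)/(1-q)}{\gamma_s}\le C(q^{s/2}+B^sd)\le Cd^{2\alpha},\]
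because $q^{s/2}\le d^{2\alpha}$ and $B^s\le Bd^{-1/2}$. The constant does not depend on $d_0$, so the bound is at most $d^\alpha$ if $d_0$ is small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guess}}

Let $\eta=\min\{\zm/4,\ \eps\kappa(1-q^2)B^{-\sm}/3\}=\eps^{O(1)}$. The procedure uses estimates $\hat D$ and $\hat P$, described below, which we call \emph{accurate} if their error is at most $\eta$. To \emph{draw a word} of length $s$ means to pick each $u$ of that length having $\hat P(u)\ge2\eta$ with probability $\hat P(u)/2$. We abort if no word is picked, or if these probabilities sum to more than $1$.

\begin{algorithm}[\textsc{Guess-Prefix}]
While $|\rho|<h$, do the following. Then return $\rho_1,\dots,\rho_h$.
\begin{enumerate}\itemsep0pt
\item Let $b\notin\rho$ minimize $\hat D$, and let $d=\max\{\hat D(b),\zeta\}$.
\item If $d\le d_0$, \emph{jump} with probability $d^3$, or with probability $0$ if $d=\zm$.
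\begin{enumerate}\itemsep0pt
\item On a jump, draw a word $u$ of length $s(d)$ and apply $\textsc{Hard}(u,b)$.
\item Otherwise apply $\textsc{Soft}(b,d)$ if $d>\zeta$, and $\textsc{Soft}(b,0)$ if $d=\zeta$.
\end{enumerate}
\item If $d>d_0$, draw a word $a$ of length $1$. Apply $\textsc{Hard}(a,b)$ if $\hat P(a)\le\gamma_1/4$, and $\textsc{Soft}(a,d_0)$ otherwise.
\end{enumerate}
\end{algorithm}

In the \emph{guided run}, the random choices are replaced by the right ones: Step 2 jumps exactly when $b\ne\rho^*_{j+1}$, and every drawn word continues $\rho^*$. Assume for now that all estimates in the guided run are accurate. The \emph{gain} of an iteration is $g=\ln(W/W')$. Its \emph{loss} is minus the logarithm of the probability that the real procedure makes the guided choices.

Accuracy gives $\hat P(u)/2\le P(u)$ for all eligible words, so the drawing probabilities sum to at most $1$. For the correct word $u$, let $W'$ be the value that a hard update would produce. As long as $W\le1$, Lemma~\ref{lem:update} gives $P(u)\ge\gamma_sW'/W\ge\gamma_s\eps\ge3\eta$. So $u$ is eligible, and
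\begin{equation}\label{eq:draw}
\Pr[u\text{ is drawn}]\ge P(u)/3\ge\gamma_sW'/(3W).
\end{equation}
There are three kinds of iteration. None of them increases $W$, so $W\le1$ throughout.

\emph{Soft update with $t=0$.} The filter does not change. The loss is $0$ if $\zeta=\zm$, and at most $2\zeta^3$ otherwise. All such iterations together lose at most $2\ell$.

\emph{Soft update with $t>0$.} Here $t\ge\zeta$, and the appended element $a$ has $\hat D(a)\ge\hat D(b)\ge t$. So $D(a)\ge3t/4$, and part 1 gives $g\ge t^2/2$ and $\ln(V'/V)\le Cg$. In Step 2 the loss is at most $2t^3$. In Step 3 it is at most $\ln(8/\gamma_1)=O(1)$, while $t=d_0$. In both cases it is at most $Cg$.

\emph{Hard update.} In Step 2, part 3 applies and gives $g\ge\alpha\ln(1/d)\ge\ln2$. In particular $d\neq\zm$, since otherwise $\eps\le W'\le\zm^\alpha\le\eps/2$. So the jump has probability $d^3\ge e^{-Cg}$. In Step 3 we have $P(a)\le\gamma_1/2$, so $g\ge\ln2$ by part 2. In both cases $\ln(1/\gamma_s)\le Cg$. By~\eqref{eq:draw} and part 2, the loss and $\ln(V'/V)$ are at most $Cg$.

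Since $\eps\le W\le1$, the gains sum to at most $\ell$. Therefore the total loss is $O(\ell)$, and $V\le\eps^{-O(1)}$ at all times. Every change of $F$ gains at least $\zm^2/2$, so $F$ changes at most $2\ell/\zm^2$ times. These bounds also hold for the part of any guided run that precedes its first inaccurate estimate.

\emph{The estimates.} We take a fresh batch of samples at the start and after each change of $F$. We abort if $F$ changes more than $2\ell/\zm^2$ times, or if the estimate of $W$ is not positive. Since $W\ge\eps$, it suffices to estimate $\Q(FX)$ to within $c\eps\eta$ for $X\in\{1,\,Y_a,\,\Cut\cdot I_u\}$. Split the batch into groups of size $\eps^{-O(1)}$ and take the median of the group means. As $\Q(F^2X^2)\le V$, Chebyshev's inequality makes one group mean good with probability $7/8$ under $\Q$. For large $C_1$, it is then good with probability $3/4$ under any distribution within distance $\eps^{C_1}$ of $\Q$.

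In the guided run, $F$ is fixed before its batch is drawn and $\rho$ is a prefix of $\rho^*$. So the batch is used only for functions from a fixed family of size $n^{O(\ell)}$. With $O(\ell\log n)$ groups per batch, a Chernoff bound and a union bound show that all estimates in the guided run are accurate with probability at least $1/2$. Given such samples, the real procedure follows the guided run with probability $e^{-O(\ell)}$.

Finally, there are at most $n$ iterations. Each takes time $\eps^{-O(1)}n\log n$, since $\hat P$ vanishes on words that do not occur in the batch. \qed

\section{Retrieving a List of Central Rankings}\label{sec:list}

Lemma~\ref{lem:guess} requires that no component have scaling parameter below $\lambda$. We now arrange this, and prove Lemma~\ref{lem:list}.

The procedure works in rounds. A round has a length $m\le n/8$, and we call $(\sigma_1,\dots,\sigma_m)$ the \emph{head} of $\sigma$. Set
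\[\zeta=\max\Big\{\zm,\Big(\frac\ell{8m}\Big)^{1/3}\Big\},\qquad\xi=\frac{(1-q)^2\zeta}{16},\qquad\theta(\phi)=\frac\phi{1-\phi},\qquad\Vol(S)=\binom{S+m}m.\]
For $\lambda\in[0,q]$ let $S_\lambda=\lfloor(\theta(\lambda)+\xi)m\rfloor$. Let $\Ball_\lambda(\tau)$ be the set of heads whose code relative to $\tau$ has all entries at most $m$ and sum at most $S_\lambda$. It has at most $\Vol(S_\lambda)$ members, and it depends only on the first $2m$ entries of $\tau$.

We define a set $G_\lambda$ of predictable heads. Let $G_0=\emptyset$. For $\lambda>0$, in the first round $G_\lambda$ consists of the heads of $\lfloor\eps^{-C_2}\rfloor\Vol(S_\lambda)$ fresh samples. In later rounds it is the union of $\Ball_\lambda(\rho)$ over the prefixes $\rho$ listed in the previous round, which have length $2m$. To sample from the source $\Q_\lambda$, draw $\sigma\sim\M$. Return $\bot$ if its head is in $G_\lambda$, and $(\sigma_n,\dots,\sigma_{m+1})$ otherwise. By Lemma~\ref{lem:code} this is a source of length $n-m$, with one component for each $i\le k$ and each head outside $G_\lambda$.

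\begin{algorithm}[\textsc{List-Centers}]\leavevmode
\begin{enumerate}\itemsep0pt
\item Let $m=\lceil C_3\ell\rceil$. If $n<8m$, return $\lceil\eps^{-5}(1-q)^{-n}\rceil$ samples as the list.
\item The round is \emph{final} if $\zeta=\zm$ or $m>n/16$. Let $h=\lceil n/2\rceil$ if it is final, and $h=4m$ otherwise.
\item For each multiple $\lambda\in[0,q]$ of $\xi$, run \textsc{Guess-Prefix}$(\lambda,\zeta,h)$ on $\Q_\lambda$ independently $R$ times. The reversed outputs are this round's suffixes.
\item Obtain this round's prefixes in the same way, with all rankings reversed.
\item If the round is final, return all rankings formed from one of its prefixes and one of its suffixes. Otherwise double $m$ and go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Each sample equals $\pi_i$ with probability at least $\eps(1-q)^n$. This settles the case where Step 1 returns, since then $n=O(\ell)$. Assume it does not.

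\emph{Choice of constants.} For any $C_3\ge1$ there are at most $1+3\log_2(1/\zm)=O(\ell)$ rounds. Choose $R=\eps^{-O(1)}$ so that $2k(1-\eps^{C_1})^R$ times this number is at most $\eps/4$. Choose $C_2$ so that every round lists at most $\eps^{-C_2}$ words in each direction, and so that the Markov bound below holds. Then $|G_\lambda|\le\eps^{-C_2}\Vol(S_\lambda)$ in all rounds. Neither choice depends on $C_3$, which we choose last. In every round,
\begin{equation}\label{eq:margin}
\xi m\ge\xi^2m\ge c\,\ell^{2/3}m^{1/3}\ge c\,C_3^{1/3}\ell.
\end{equation}
For large $C_3$ we have $\zeta\le d_0$ and $\sm\le m-1$. As $m\le n/8$, this gives $h+\sm\le n-2m$. If $\zeta>\zm$, then $h\le8m$ and so $h\zeta^3\le\ell$. Thus the numerical conditions of Lemma~\ref{lem:guess} hold.

\emph{Typical heads.} Call a head \emph{typical} for component $i$ if its code relative to $\pi_i$ has all entries at most $m$ and sum within $\xi m$ of $\theta(\phi_i)m$. Let $\Pr_{\rm geo}$ be the law of $m$ i.i.d.\ geometric variables on $\{0,1,\dots\}$ with ratio $\phi_i$, each of mean $\theta(\phi_i)$. By Lemma~\ref{lem:code}, each typical code is at least as likely under component $i$ as under $\Pr_{\rm geo}$. By Bernstein's inequality and~\eqref{eq:margin}, for large $C_3$,
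\[\Pr\nolimits_{\rm geo}[\text{not typical}]\le mq^m+2e^{-c\xi^2m}\le\min\{\eps^{C_1}/2,\ 1/4\}.\]

\emph{Components below $\lambda$ are removed.} If $\phi_i<\lambda$, every typical head of component $i$ lies in $\Ball_\lambda(\pi_i)$. After the first round this ball is contained in $G_\lambda$, provided the previous round listed all true prefixes and suffixes. In the first round, suppose $G_\lambda$ is built from $T$ samples. A head to which component $i$ contributes mass $y$ is missed with probability at most $(1-y)^T$, and $y(1-y)^T\le1/T$. So the mass that the components place on their own balls outside $G_\lambda$ has expectation at most $k\Vol(S_\lambda)/T\le2k\eps^{C_2}$. By Markov's inequality, for large $C_2$, with probability $1-\eps/4$ it is at most $\eps^{C_1}/2$ for all $\lambda$ and both directions. In either case, deleting the components with $\phi_i<\lambda$ moves $\Q_\lambda$ by at most $\eps^{C_1}$ in total variation distance.

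\emph{The target survives.} Fix $i$. If $\phi_i<4\xi$, take $\lambda=0$, so that nothing is discarded. Otherwise take the $\lambda$ with $3\xi\le\phi_i-\lambda<4\xi$. Then $\theta(\phi_i)\ge\theta(\lambda)+3\xi$, so a typical code has sum at least $S'=S_\lambda+\lceil\xi m\rceil$. Under $\Pr_{\rm geo}$ the probability of a code is a decreasing function of its sum. Each typical code therefore has probability at most $1/\Vol(S')$. For $S<S'=O(m)$ we have $\Vol(S+1)/\Vol(S)=1+m/(S+1)\ge1+c$. Hence, for large $C_3$,
\[\Pr\nolimits_{\rm geo}[\text{typical, with head in }G_\lambda]\le\frac{|G_\lambda|}{\Vol(S')}\le\eps^{-C_2}e^{-c\xi m}\le\frac14.\]
So typical heads of component $i$ outside $G_\lambda$ carry weight at least $w_i/2\ge\eps$. Such a head uses only the first $2m$ entries of $\pi_i$, and leaves the last $h+\sm$ entries in place. As $4\xi=(1-q)^2\zeta/4$, the corresponding components of $\Q_\lambda$ form a target for Lemma~\ref{lem:guess}.

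Each run with this $\lambda$ thus finds the suffix of $\pi_i$ with probability at least $\eps^{C_1}$, and prefixes are symmetric. By the choice of $R$, all rounds list all true prefixes and suffixes with probability at least $1-\eps/2$. The final list has at most $\eps^{-2C_2}$ members. The resource bounds follow from Lemma~\ref{lem:guess}, because $m\le\eps^{-O(1)}$ in all rounds and $\Vol(S_\lambda)\le2^{S_\lambda+m}=\eps^{-O(1)}$ in the first.
\end{proof}

\section{Fitting a Mixture to the List}\label{sec:fit}

This is a standard maximum likelihood argument. We select the grid of scaling parameters from the data, so that its size does not depend on $n$.

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\gamma=\delta^2/10$ and $y(\phi)=\sqrt{\phi/(1+\phi)}$. For $e^\beta\le q$, the second derivative of $\ln Z_{[n]}(e^\beta)$ in $\beta$ is $\sum_j\mathrm{Var}(c_j)\le Cne^\beta$. So $\ln Z_{[n]}(e^\beta)-Cne^\beta$ is concave. For $0<\phi\le\phi'\le q$ this gives
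\begin{equation}\label{eq:chi}
\sum_\sigma\frac{\M(\phi,\tau)(\sigma)^2}{\M(\phi',\tau)(\sigma)}=\frac{Z_{[n]}(\phi^2/\phi')Z_{[n]}(\phi')}{Z_{[n]}(\phi)^2}\le e^{Cn(\phi'-\phi)^2/\phi'}\le e^{32Cn(y(\phi')-y(\phi))^2}.
\end{equation}

\emph{Candidates.} Let $n'=\lfloor n/2\rfloor$. For $\tau\in\cL$ and a sample $\sigma$, let $\hat y\ge0$ be the square root of the fraction of the $n'$ pairs $(\tau_1,\tau_2),(\tau_3,\tau_4),\dots$ that $\sigma$ inverts. If $\sigma\sim\M(\phi,\tau)$ and $y=y(\phi)$, Lemma~\ref{lem:pairs} gives $\E(\hat y-y)^2\le\E(\hat y^2-y^2)^2/y^2\le1/n'$. So $|\hat y-y|\le2/\sqrt{n'}$ with probability at least $3/4$.

Fix a grid in $(0,y(q)]$ of spacing $c\sqrt{\gamma/n}$ that contains $y(q)$. Draw $O(\eps^{-1}\log(1/\delta))$ samples. For each of them and each $\tau\in\cL$, take as candidates $\M(q,\tau)$ and all $\M(\phi',\tau)$ such that $y(\phi')$ is a grid point within $3/\sqrt{n'}$ of $\hat y$. There are $M=(K/\delta)^{O(1)}$ candidates. With probability $1-\delta/3$, every component $i$ has a candidate $\M(\phi_i',\pi_i)$ with $\phi_i'\ge\phi_i$ for which~\eqref{eq:chi} is at most $e^\gamma$. By convexity of $(a,b)\mapsto a^2/b$, the mixture $\M^*=\sum_iw_i\M(\phi_i',\pi_i)$ then satisfies $\sum_\sigma\M(\sigma)^2/\M^*(\sigma)\le e^\gamma$. If $\phi$ is known, the candidates are simply the $\M(\phi,\tau)$, and $\M^*=\M$.

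\emph{Weights.} Draw $T$ new samples $\sigma^{(1)},\dots,\sigma^{(T)}$. Maximize their average log-likelihood over mixtures of the candidates, to additive error $\gamma$. This is a concave program. Scale the weights by $1-\gamma$, round them up to multiples of $1/\lceil M/\gamma\rceil$, and give any remaining mass to one candidate. The output $f$ lies in a fixed class $\mathcal F$ with $\ln|\mathcal F|=O(M\log(M/\gamma))$.

By Markov's inequality, $\prod_j\M(\sigma^{(j)})/\M^*(\sigma^{(j)})\le e^{2\gamma T}$ except with probability $e^{-\gamma T}$. In that case $\prod_jf(\sigma^{(j)})/\M(\sigma^{(j)})\ge e^{-5\gamma T}$. On the other hand, any $f'\in\mathcal F$ at total variation distance more than $\delta$ from $\M$ has $\E\sqrt{f'/\M}\le\sqrt{1-\delta^2}$. Its likelihood ratio thus reaches $e^{-5\gamma T}$ with probability at most $e^{(5\gamma-\delta^2)T/2}=e^{-\delta^2T/4}$. A union bound with $T=O(\delta^{-2}\log(|\mathcal F|/\delta))$ completes the proof.
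\end{proof}

\section{Recovering the Parameters}\label{sec:stable}

\subsection{Testing Adjacency in the Center}

We identify measures on rankings with vectors. A permutation $g$ of the positions acts by moving the entry in position $i$ to position $g(i)$. If $|g|$ is its number of inversions, then $\dkt(g\sigma,\sigma)=|g|$. For complex $z$ let $A(z)=\sum_gz^{|g|}g$, so that $\M(\phi,\tau)=A(\phi)\one_\tau/Z_{[n]}(\phi)$. For a matrix $T$ indexed by rankings, define the submultiplicative norm
\[\|T\|=\max_\sigma\sum_{\sigma'}|T(\sigma',\sigma)|\,q^{-\dkt(\sigma,\sigma')/8}.\]
Let $\Pi_{ab}$ be the coordinate projection onto the rankings in which $b$ immediately follows $a$.

\begin{lemma}[Adjacency operator]\label{lem:op}
For $|z|\le\sqrt q$ the matrix $A(z)$ is invertible, and $\|A(z)\Pi_{ab}A(z)^{-1}\|\le C$, uniformly in $n$, $a$, $b$ and $z$.
\end{lemma}

Invertibility is due to Zagier~\cite{Zagier}. Identity~\eqref{eq:solomon} goes back to Solomon~\cite{Solomon}, and the resulting recursion for the inverse appears in~\cite{BS,MeSv}. We rederive these in order to track norms.

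\begin{proof}
Let $\varrho=q^{1/4}$. On the group algebra we use the stronger submultiplicative norm $\|\sum_ga_gg\|_*=\sum_g|a_g|q^{-|g|/4}$, for which $\|z^{|g|}g\|_*\le\varrho^{|g|}$.

For an interval $I$ of $m$ positions, let $A_I$ be the sum of $z^{|g|}g$ over the permutations of $I$, with $A_\emptyset=1$. Let $B_I=A_I^{-1}$; its existence is shown below. For a partition $\Gamma$ of $I$ into $|\Gamma|$ intervals, a subscript $\Gamma$ denotes the product over its blocks. Let $A^\Gamma$ be the part of $A_I$ consisting of the $g$ that are increasing on each block. Every permutation of $I$ is uniquely such a $g$ times a permutation within the blocks, and the inversion numbers add. So
\begin{equation}\label{eq:coset}
A_I=A^\Gamma A_\Gamma,\qquad\|A^\Gamma\|_*\le Z_{[m]}(\varrho)\Big/\prod_{I'\in\Gamma}Z_{[|I'|]}(\varrho).
\end{equation}
A permutation occurs in $A^\Gamma$ exactly when $\Gamma$ cuts $I$ at all of its descents. An alternating sum therefore cancels everything except the reversal $g_I$ of $I$:
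\begin{equation}\label{eq:solomon}
\sum_\Gamma(-1)^{|\Gamma|}A^\Gamma=(-1)^mz^{\binom m2}g_I.
\end{equation}

\emph{Step 1: an exponential bound.} For $m\ge2$, by induction on $m$, \eqref{eq:solomon} reads
\[A_I\sum_{|\Gamma|\ge2}(-1)^{|\Gamma|}B_\Gamma=1+(-1)^mz^{\binom m2}g_I.\]
The right side has an inverse of norm at most $1/(1-\varrho)$. So $B_I$ exists, and $\|B_I\|_*\le(1-\varrho)^{-1}\sum_{|\Gamma|\ge2}\prod_{I'\in\Gamma}\|B_{I'}\|_*$. Unrolling this gives a sum over plane trees with $m$ leaves in which each internal node has at least two children. Such a tree has fewer than $m$ internal nodes and fewer than $2m$ edges, so there are at most $16^m$ of them. Hence $\|B_I\|_*\le(16/(1-\varrho))^m$.

\emph{Step 2: a rapidly converging expansion.} Define $\Psi_I=\sum_\Gamma(-1)^{|\Gamma|-1}B_\Gamma$. By~\eqref{eq:solomon}, $\Psi_I=\pm z^{\binom m2}B_Ig_I$, so
\begin{equation}\label{eq:psi}
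\|\Psi_I\|_*\le C^m\varrho^{\binom m2}.
\end{equation}
Inclusion--exclusion over the sets of cuts inverts the definition, and gives $B_I=\sum_\Gamma\Psi_\Gamma$.

Fix $1\le i<n$ and let $U_i=A_{[1,n]}B_{[1,i-1]}B_{[i+2,n]}$. By~\eqref{eq:coset}, $\|U_i\|_*\le(1-\varrho)^{-2}\prod_{j\ge1}(1-\varrho^j)^{-2}=O(1)$. To bound $U_i^{-1}=A_{[1,i-1]}A_{[i+2,n]}B_{[1,n]}$, expand $B_{[1,n]}=\sum_\Gamma\Psi_\Gamma$. Group the terms by the union $[s,t]$ of the blocks that contain $i$ or $i+1$. Elements supported on disjoint intervals commute, so
\[U_i^{-1}=\sum_{s\le i<t}\big(A_{[1,i-1]}B_{[1,s-1]}\big)\big(A_{[i+2,n]}B_{[t+1,n]}\big)\big(\Psi_{[s,t]}+\Psi_{[s,i]}\Psi_{[i+1,t]}\big).\]
By~\eqref{eq:coset}, the first two factors have norms at most $(1-\varrho)^{-(i-s)}$ and $(1-\varrho)^{-(t-i-1)}$. The decay in~\eqref{eq:psi} beats these exponentials. So $\|U_i^{-1}\|_*=O(1)$, uniformly in $i$ and $n$.

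\emph{Step 3: summing over positions.} Write $\Pi_{ab}=\sum_i\Pi_i$, where $\Pi_i$ projects onto the rankings with $\sigma_i=a$ and $\sigma_{i+1}=b$. Since $\Pi_i$ commutes with $A_{[1,i-1]}A_{[i+2,n]}$,
\[A(z)\Pi_{ab}A(z)^{-1}=\sum_iU_i\Pi_iU_i^{-1}.\]
Suppose $\sigma$ has $a$ in position $i_0$. If $\Pi_ig\one_\sigma\ne0$, then $g(i_0)=i$, and so $|g|\ge|i-i_0|$. For such $g$ we have $q^{-|g|/8}\le q^{|i-i_0|/8}q^{-|g|/4}$. The weighted sum of column $\sigma$ is thus at most $\sum_i\|U_i\|_*\|U_i^{-1}\|_*\,q^{|i-i_0|/8}=O(1)$.
\end{proof}

Fix $\pi$. For a set $S$ of consecutive pairs of $\pi$, let
\[N_S(z)=\prod_{(a,b)\in S}\big(1-A(z)\Pi_{ab}A(z)^{-1}\big).\]
By Lemma~\ref{lem:op} there is a constant $C_0\ge1$ such that, for $|z|\le\sqrt q$ and $\phi\le q$,
\begin{equation}\label{eq:N}
\|N_S(z)\|\le C_0^{|S|},\qquad N_S(\phi)\,\M(\phi,\tau)=\one\{S\subseteq\br(\tau)\}\,\M(\phi,\tau).
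\end{equation}
Renaming elements commutes with permuting positions. So $N_S(z)$ commutes with every renaming that fixes the elements occurring in $S$.

\subsection{Proof of Lemma~\ref{lem:stable}}

Write the difference of the two mixtures as $\sum_iv_i\M(\psi_i,\tau_i)$, with $\sum_i|v_i|\le2$, and let $x_i=\psi_i/(1+\psi_i)$. Fix $t\le L$. We must bound $\sum_{i:\tau_i=\pi}v_ix_i^t$. Let $J$ be the unspoiled window.

\head{Damping the far centers.}
For $\tau\in\cL$, choose a maximal family $D_\tau$ of disjoint pairs outside $J$ on which $\tau$ and $\pi$ disagree. Let $X$ consist of $J$ and the elements of these pairs. Then $\tau$ and $\pi$ agree once $X$ is deleted. So every breakpoint $(a,b)$ either contains an element of $X$, or has $a,b$ consecutive in $\tau\setminus X$ with an element of $X$ between them in $\tau$. Hence
\[|\br(\tau)|\le3|X|=6|D_\tau|+12L.\]
Let $R_\tau(\sigma)$ be the product, over the pairs in $D_\tau$, of $q^{-1/16}$ if $\sigma$ orders the pair as $\pi$ does, and $q^{1/16}$ otherwise. Choose $c_1\in(0,1/6]$ with $(q^{1/16}+q^{15/16})/(1+q)\le e^{-6c_1}$. By part 1 of Lemma~\ref{lem:pairs}, for every $\phi\le q$,
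\begin{equation}\label{eq:R}
\E_{\M(\phi,\pi)}[1/R_\tau]\le1,\qquad\E_{\M(\phi,\tau)}[R_\tau]\le e^{-6c_1|D_\tau|}\le e^{2L-c_1|\br(\tau)|}.
\end{equation}
Let $\mathcal E$ be the event that $R_\tau(\sigma)\ge e^{-L}/K$ for all $\tau\in\cL$, and let $u_i$ be its probability under component $i$. For every $\tau\in\cL$ we have $\one_{\mathcal E}\le Ke^LR_\tau$. Together with~\eqref{eq:R} and Markov's inequality, this gives
\begin{equation}\label{eq:u}
u_i\ge1-e^{-L}\ \text{ if }\tau_i=\pi,\qquad u_i\le Ke^{3L-c_1|\br(\tau_i)|}\ \text{ for all }i.
\end{equation}
Define
\[H(S)=\sum_{i:\,S\subseteq\br(\tau_i)}v_iu_ix_i^t.\]
Let $\mathcal B$ be the family of all subsets of the sets $\br(\tau)$, over near $\tau\in\cL$. We next show that $H$ is small on $\mathcal B$.

\head{A test that does not know the scaling parameter.}
Fix $S\in\mathcal B$, and let $f_z(\sigma)$ be the mass that $N_S(z)\one_\sigma$ assigns to $\mathcal E$. Note that $R_\tau(\sigma')\le q^{-\dkt(\sigma,\sigma')/8}R_\tau(\sigma)$. By~\eqref{eq:N}, for all $\tau\in\cL$ and $|z|\le\sqrt q$,
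\[|f_z|\le C_0^{|S|}\min\{1,Ke^LR_\tau\},\qquad\E_if_{\psi_i}=\one\{S\subseteq\br(\tau_i)\}\,u_i.\]
Put $\bar x=\sqrt q/(1+\sqrt q)<\frac12$, and choose $c_2\in(0,1]$ with $q/(1+q)\le e^{-c_2}\bar x$. The map $x\mapsto z=x/(1-x)$ sends the disc $|x|\le\bar x$ into the disc $|z|\le\sqrt q$, where $f_z(\sigma)$ is a rational function of $z$ without poles. Expand $f_z=\sum_{p\ge0}x^pf^{(p)}$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|f^{(p)}|\le\bar x^{-p}\,C_0^{|S|}\min\{1,Ke^LR_\tau\}.
\end{equation}
Split $J$ into $2L$ pairs adjacent in $\pi$, and let $\chi_1,\dots,\chi_{2L}$ indicate which of them $\sigma$ inverts. Our test is
\[T=\sum_{p=0}^{L-1}f^{(p)}\,\chi_1\chi_2\cdots\chi_{p+t}.\]
Since $\bar x<\frac12$, it satisfies $|T|\le\bar x^{-L}C_0^{|S|}\min\{1,Ke^LR_\tau\}$. Choose the integer $C_4$ so that $\bar x^{-1}e^{3-c_1C_4/2}\le e^{-1}$, and recall that $r=C_4L$.

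Suppose $\tau_i$ is near. It does not spoil $J$, so the pairs of $J$ are adjacent in $\tau_i$ and ordered as in $\pi$. Both $S$ and the definition of $\mathcal E$ involve only elements outside $J$. So each $f^{(p)}$ is invariant under exchanges within these pairs. Part 2 of Lemma~\ref{lem:pairs} gives $\E_iT=\sum_{p<L}x_i^{p+t}\E_if^{(p)}$. Bounding the tail of the series by~\eqref{eq:cauchy},
\[\big|\E_iT-\one\{S\subseteq\br(\tau_i)\}\,u_ix_i^t\big|\le C\,C_0^{|S|}e^{-c_2L}.\]
Suppose instead that $\tau_i$ is far. By~\eqref{eq:R} and~\eqref{eq:u}, both $|\E_iT|$ and $u_i$ are at most $C_0^{|S|}K\bar x^{-L}e^{3L-c_1r}\le C_0^{|S|}Ke^{-L}$.

Finally, the two mixtures are close, so $|\sum_iv_i\E_iT|\le2e^{-C_4L}\max|T|\le2C_0^{|S|}e^{-L}$. Combining the three bounds,
\begin{equation}\label{eq:H}
|H(S)|\le CKe^{-c_2L}\,C_0^{|S|}\qquad(S\in\mathcal B).
\end{equation}
If all $\psi_i$ equal $\phi$ and $t=0$, take $J=\emptyset$ and $T=f_\phi$. Then $H(S)=\sum_iv_i\E_iT$ exactly, so~\eqref{eq:H} holds without a window.

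\head{Extrapolating to $\pi$.}
Consider the polynomial
\[\Phi(y)=\sum_iv_iu_ix_i^t\,y^{|\br(\tau_i)|}=\sum_S(y-1)^{|S|}H(S).\]
Let $|y-1|\le\omega$, where $\omega=\min\{c_1/2,\ c_2/(2C_0C_4)\}$. By~\eqref{eq:H}, the sets in $\mathcal B$ contribute at most
\[K(1+C_0\omega)^r\cdot CKe^{-c_2L}\le CK^2e^{-c_2L/2}.\]
A set outside $\mathcal B$ is contained in $\br(\tau_i)$ only if $\tau_i$ is far. By~\eqref{eq:u}, these sets contribute at most
\[\sum_{i:\,\tau_i\text{ far}}|v_i|u_i(1+\omega)^{|\br(\tau_i)|}\le2Ke^{3L-c_1r/2}\le2Ke^{-L}.\]
So $|\Phi|\le CK^2e^{-c_2L/2}$ on an arc covering at least an $\omega/4$ fraction of the unit circle. Also $|\Phi|\le2$ on the whole circle. Since $\ln|\Phi(0)|$ is at most the average of $\ln|\Phi|$ over the circle,
\[|\Phi(0)|\le2\big(CK^2e^{-c_2L/2}\big)^{\omega/4}.\]
By~\eqref{eq:u}, $\Phi(0)$ is within $2e^{-L}$ of $\sum_{i:\tau_i=\pi}v_ix_i^t$. The lemma follows with $c_4=c_2\omega/8$. \qed

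\section{Wrapping up the Proof}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\eps^{-O(1)}$ be the bound on $|\cL|$ from Lemma~\ref{lem:list}. Choose an integer $L\ge\ell$, with $L=O(\ell)$, so that the bound of Lemma~\ref{lem:stable} is at most $\eps^2/10$. Put
\[r=C_4L,\qquad\delta=\min\Big\{e^{-C_4L},\ \frac\eps{2(Kn_0+1)}\Big\}.\]
Lemmas~\ref{lem:list} and~\ref{lem:fit} give the resource bounds. They also show that, with probability at least $1-\eps$, the list contains all centers and every call to \textsc{Fit} whose input contains all centers returns a mixture within distance $\delta$ of $\M$. Assume this. Part (a) follows.

For part (b), take $C$ so large that $n\ge20krL$. Then $n_0\ge5kr$. Fix $\pi\in\cL$. A breakpoint meets at most two windows, so the true centers spoil at most $2kr<n_0/2$ of the windows. For each other window, the list given to \textsc{Fit} contains $\pi$ and all true centers. Lemma~\ref{lem:stable} then applies to $\M$ and the fitted mixture. Taking medians,
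\begin{equation}\label{eq:mom}
|\hat\mu_t(\pi)-\mu_t(\pi)|\le\eps^2/10\qquad(\pi\in\cL,\ 0\le t\le L).
\end{equation}
As $\mu_0(\pi)$ is either $0$ or at least $3\eps$, Step 4 outputs exactly the true centers, with accurate weights. If $\pi$ is the center of component $i$ alone, then $\hat\mu_1/\hat\mu_0$ is within $\eps/10$ of $x_i\le\frac12$. The map $x\mapsto x/(1-x)$ is $5$-Lipschitz on $[0,0.54]$, so $|\hat\phi-\phi_i|\le\eps$.

If all $\phi_i$ equal a known $\phi$, run Step 2 with that value only, and output the centers of fitted weight at least $2\eps$. The last sentence of Lemma~\ref{lem:stable} shows that every fitted weight is accurate to $\eps^2/10$, for every $n$.
\end{proof}

\begin{remark}[Shared centers]\label{rem:shared}
Suppose each center is shared by at most $t=O(1)$ components, whose scaling parameters differ by at least $\eps$. Then these components can be separated as well, with $C$ depending also on $t$. Run the algorithm with a smaller accuracy $\eta$ in place of $\eps$. For a center $\pi$, \eqref{eq:mom} estimates the moments of $\nu=\sum_{i:\pi_i=\pi}w_i\delta_{x_i}$, whose atoms are $\eps/4$ apart. By grid search, find a measure $\nu'$ on $[0,\frac12]$ with at most $t$ atoms, $\eps/8$ apart and each of weight at least $\eps$, whose moments up to order $2t$ match the estimates to within $\eta$. Take $\prod(x-x')^2$ over the atoms $x'$ of either measure, and integrate it against the other. This shows that the atoms pair up within distance $O((\eta/\eps)^{1/(2t)})$. Integrating the Lagrange polynomials of the atoms of $\nu$ shows that paired weights differ by at most $\eps^{-O(t)}(\eta/\eps)^{1/(2t)}$. So $\eta=\eps^{O(t^2)}$ gives every $w_i$ and $\phi_i$ to within $\eps$.
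\end{remark}

\section{Conclusions and Future Directions}

At any fixed noise level, the number of components in a Mallows mixture costs only a polynomial factor, in both time and samples. Our exponent $C(q)$ is large, and we make no claim that the algorithm is practical. The parity construction forces only $C(q)=\Omega(\log\frac1{1-q})$, and it would be interesting to match this. We also do not know how far the condition on $n$ in part (b) can be weakened, or whether part (a) can be achieved with only $k$ components in the output.

\end{document}
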